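# Cascade Form and Variation Diminishing Property of the m-Order Time Optimal Tracking Differentiator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the response of a time optimal closed loop with bounded input to an arbitrary time-varying given signal. The plant is a discrete chain of $m$ integrators or, more generally, one integrator in series with $m-1$ first-order links with real poles in $(0,1]$. The feedback is the exact time optimal synthesis function, with ties broken by minimizing the last control. We first construct global coordinates in which this saturated loop is exactly a cascade of $m$ first-order lags with signal-dependent gains in $[0,1]$. We then include Han's filter factor $n_0\ge1$ and show that, from rest, the output is the image of the input under a signal-dependent totally nonnegative stochastic matrix. Hence, for every order, control bound and signal, the output stays in the range of the past input, crosses no level more often than the input, and has no larger total variation. For $n_0=1$ we prove that bounded noise in the given signal is not amplified after the minimum transfer time, and for the integrator chain we obtain an explicit finite memory. Finally, the range, crossing and variation bounds are proved for the continuous bang-bang integrator chain of every order.

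## 1. Introduction

Han's tracking differentiator passes a given signal $v$ through a double integrator under time optimal feedback (Han & Wang, 1994; Han & Yuan, 1999). It is used in active disturbance rejection control to filter measurements and to arrange transition processes (Han, 2008). Sun and Sun (2010) derived the exact 2nd-order synthesis function $fsun()$. Xiao (2018) proposed to use the construction at every order $m$. He analyzed it with the control bound removed, where it approaches the filter $1/(1+n_0hs)^m$. That filter is a series of first-order lags, so it cannot overshoot, ring or amplify a bounded signal. The purpose of this paper is to prove these properties with the control bound in place.

For $m\ge2$ we consider the system

$$x_i(k+1)=x_i(k)+h\,[x_{i+1}(k)-a_ix_i(k)],\quad 1\le i\le m,\qquad x_{m+1}\triangleq u,\quad |u|\le r,\tag{1}$$

under the feedback

$$u(k)=f\big(x_1(k)-v(k),x_2(k),\dots,x_m(k),r,n_0h\big).\tag{2}$$

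Here $n_0$ is the filter factor, and throughout

$$n_0\ge1,\qquad a_1=0,\qquad 0\le a_in_0h<1.\tag{3}$$

The integrator chain is the case in which all $a_i$ vanish. System (1) with step $h_0\triangleq n_0h$ is called the *design model*. Among the controls that bring the design model from $x$ to the origin in the fewest steps, exactly one has a last entry of least magnitude (Theorem 4.2). The synthesis function $f(x,r,h_0)$ is its first entry. For the double integrator $f$ is $fsun()$. For $m=3$ the formula $fxiao()$ of Xiao (2018) is not time optimal and can overshoot (Example 8.1), so we work with $f$.

The classical theory describes the motion toward a fixed target (Feldbaum, 1953; Desoer & Wing, 1961). Minimum-time filters of order three are developed in (Zanasi & Morselli, 2003) and, with state constraints, in (Berscheid & Kröger, 2021). Convergence of tracking differentiators at high gain is treated in (Han & Wang, 1994; Guo & Zhao, 2011), and the discrete 2nd-order case in (Zhang, Xiao, Yu, & Xie, 2021). Nonovershooting controllers are obtained in (Krstic & Bement, 2006; Polyakov & Krstic, 2022) by designing the feedback around a cascade of first-order systems. To our knowledge, two questions remain open for general $m$:

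1) If the target moves arbitrarily during the transient, can the saturated time optimal loop overshoot, or create oscillations that the target does not have?

2) Can it do so when a filter factor is used?

There is reason for doubt, since a saturated linear feedback cannot even globally stabilize three integrators in continuous time (Fuller, 1969). We show that, under (3) and starting from rest, the answer to both questions is no (Theorem 6.2). The reason is that the time optimal loop is itself a cascade of first-order lags in suitable nonlinear coordinates (Theorem 5.1). A filter factor adds only a totally nonnegative mixing of those coordinates (Theorem 5.3).

The tools are classical. Sign counting comes from total positivity (Karlin, 1968; for dynamical systems see Margaliot & Sontag, 2019). Theorem 4.2 is a discrete version of Feldbaum's theorem on $n$ intervals and of perfect spline interpolation (de Boor, 1974). The switching hypersurface in Theorem 4.6 goes back to Desoer and Wing (1961). The proof of Theorem 5.1 is modelled on mean value theorems for nonlinear interpolating families (Moldovan, 1959). The cascade form, its extension to the filter factor and the results for arbitrary signals are the contribution of this paper.

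Section 2 collects the basic concepts, and Section 3 explains the idea for $m=2$. Sections 4 and 5 construct the coordinates and derive the cascade form. Section 6 applies it to noise suppression and signal extraction, Section 7 treats continuous time, and Section 8 gives examples. The word "between" always includes the end points.

## 2. Basic concepts and some sign-counting lemmas

**Definition 2.1.** For a real sequence $z$ with finitely many nonzero entries, delete the zeros and let $b(z)$ be the number of maximal blocks of equal sign. The number of sign changes is $S(z)\triangleq\max\{b(z)-1,0\}$. For a finite sequence, $\operatorname{Var}z\triangleq\sum_i|z_{i+1}-z_i|$.

**Definition 2.2.** A matrix is *TN stochastic* if all its minors are nonnegative and all its row sums are one.

**Lemma 2.3.** Bidiagonal stochastic matrices are TN stochastic. The class is closed under products, limits, block diagonal sums and deletion of rows. If $W$ is TN stochastic, the entries of $Wz$ lie in $[\min z,\max z]$, and

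$$S(Wz-c)\le S(z-c)\quad(c\in\mathbb R),\qquad \operatorname{Var}Wz\le\operatorname{Var}z.\tag{4}$$

**Proof.** The closure properties and the inequality $S(Wz)\le S(z)$ are classical (Karlin, 1968, Chapter 5). Apply the inequality to $z-c$, and use $\operatorname{Var}z=\int S(z-c)\,dc$. □

**Definition 2.4.** A *Chebyshev matrix* $G$ has rows $0,\dots,m-1$ and columns $g_0,g_1,g_2,\dots,g_\infty$, in this order, with $g_\infty=(1,\dots,1)^T$. For every $j\le m$, all minors formed from the first $j$ rows and any $j$ columns are positive.

**Lemma 2.5.** Let $G$ be a Chebyshev matrix and $0\le j\le m$.

1) If $z\ne0$ is finitely supported and the first $j$ entries of $Gz$ vanish, then $b(z)\ge j+1$.

2) If moreover $j<m$ and $b(z)=j+1$, then $(Gz)_j$ is nonzero and has the sign of the last block of $z$.

3) On any $j+1$ indices there is a strictly alternating $z$ for which the first $j$ entries of $Gz$ vanish.

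**Proof.** Add the columns within each block of $z$ with weights $|z(t)|$. By multilinearity, the resulting $b(z)$ columns again have positive minors in their first rows. If $b(z)\le j$, their first $b(z)$ rows are nonsingular, which is a contradiction. Statements 2) and 3) follow from Cramer's rule. □

**Lemma 2.6.** Let $0\le\mu_t<1$, and put $(Mz)(t)=(1-\mu_t)z(t)+\mu_tz(t+1)$ and $(Mz)(\infty)=z(\infty)$. If $G$ is a Chebyshev matrix, so is $GM$.

**Proof.** A finite column $t$ of $GM$ is $(1-\mu_t)g_t+\mu_{t-1}g_{t-1}$, with $\mu_{-1}=0$. In the multilinear expansion of a minor the column indices stay nondecreasing. So every term is nonnegative, and the term with unchanged indices is positive. □

**Definition 2.7.** A *control* is a finitely supported sequence $w(0),w(1),\dots$ with $|w(t)|\le1$. If $w\neq0$ and $T$ is its last nonzero index, its *duration* and *last sign* are

$$\tau(w)\triangleq T+|w(T)|,\qquad \varepsilon(w)\triangleq\operatorname{sign}w(T).\tag{5}$$

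A *pattern* of $w$ is a sequence $\zeta(0),\dots,\zeta(T)$ of signs $\pm1$ with $\zeta(T)=\varepsilon(w)$ and $\zeta(t)=w(t)$ whenever $|w(t)|=1$. The *rank* $\nu(w)$ is the largest number of blocks of a pattern. We set $\tau(0)=\nu(0)=0$, and write $(Ew)(t)\triangleq w(t+1)$.

Thus the rank counts the intervals of a bang-bang control, with each unsaturated entry before $T$ given either sign.

**Lemma 2.8.** 1) If $w\ne w'$ are controls and $\tau(w')\le\tau(w)$, then $b(w-w')\le\nu(w)$. In case of equality, the last block of $w-w'$ has sign $\varepsilon(w)$.

2) $\nu(Ew)\le\nu(w)$ and $\tau(Ew)=\max\{\tau(w)-1,0\}$. Placing one entry in front of $w$ raises the rank by at most one.

3) Among controls supported in a fixed finite interval, the set $\{\nu\le n\}$ is closed and semialgebraic.

**Proof.** 1) The control $w'$ vanishes after $T$, and $|w'(T)|\le|w(T)|$. Hence some pattern $\zeta$ of $w$ satisfies $\zeta(t)(w-w')(t)\ge0$ for all $t\le T$. The nonzero signs of $w-w'$ form a subsequence of $\zeta$. If that subsequence has $\nu(w)$ blocks, it meets the last block of $\zeta$.

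2) follows from the definitions.

3) The rank depends only on which of the sets

$$\{-1\},\quad(-1,0),\quad\{0\},\quad(0,1),\quad\{1\}\tag{6}$$

contains each entry. Every pattern of $w$ is an initial part of a pattern of any sufficiently close control, so $\nu$ is lower semicontinuous. □

## 3. Second-order synthesis function

This section illustrates the construction and is not used in the later proofs. Take the double integrator with $h=r=n_0=1$. Full braking stops the system at

$$\sigma_2(x)=x_1+\varphi(x_2),\qquad \varphi(x_2)=nx_2-\tfrac12n(n-1)\operatorname{sign}x_2,\qquad n=\lceil|x_2|\rceil.\tag{7}$$

The polyline $\sigma_2=0$ is the time optimal trajectory of (Sun & Sun, 2010).

Since $\varphi(x_2)/x_2\ge1$ for $x_2\ne0$, the next position $x_1+x_2$ lies between $x_1$ and $\sigma_2$. The next stopping point is $x_1+x_2+\varphi(x_2+u)$. It increases with $u$ and equals $\sigma_2$ under braking, and $fsun()$ brings it as close to $v$ as the bound allows. Therefore $\sigma_2$ moves toward $v$ without passing it, and $x_1$ moves toward $\sigma_2$ without passing it.

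For $m\ge3$ the position can move away from the stopping point. We therefore need $m-2$ intermediate quantities. They will be the end values of bang-bang motions of the full system that have fewer intervals and match only the first few state variables.

## 4. m-order synthesis function and stopping coordinates

### 4.1. Solution of equations

Put $\alpha_i\triangleq1-h_0a_i\in(0,1]$, so that $\alpha_1=1$. Measure $x_1$ and $v$ in units of $rh_0^m$, and let $w=(-1)^mu/r$. The output sequence $y_0,y_1,\dots$ of the design model satisfies

$$\prod_{i=1}^m(\alpha_i-E)\,y=w.\tag{8}$$

We identify the state $x$ with $Y\triangleq(y_0,\dots,y_{m-1})$. Here $y_{j-1}$ is a positive multiple of $x_j$ plus a linear combination of $x_1,\dots,x_{j-1}$. Adding $c$ to $x_1$ adds $c$ to every $y_i$.

One step of (1) is the convex combination of the present state and one step of the design model, with weight $\lambda\triangleq1/n_0$ on the latter. Hence the next state $Y^+$ is

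$$y_i^+=(1-\lambda)y_i+\lambda y_{i+1},\qquad0\le i\le m-1,\tag{9}$$

where $y_m$ is given by (8) and increases strictly with the applied control $u$.

Define $\kappa_n$ by the generating function

$$\sum_{n\ge0}\kappa_n\xi^n=\prod_{i=1}^m(\alpha_i-\xi)^{-1},\qquad \kappa_n=0\quad(n<0).\tag{10}$$

A *plan* $p=(w,c)$ consists of a control $w$ and an *end value* $c$, which we regard as the entry $p(\infty)$. Its rank and duration are those of $w$, and $Ep\triangleq(Ew,c)$. The unique solution of (8) that is eventually equal to $c$ is

$$(Kp)_i\triangleq c+\sum_{t\ge0}\kappa_{t-i}\,w(t),\qquad i\ge0.\tag{11}$$

Note that $KEp=EKp$. When $K$ is used as a Chebyshev matrix, its first $m$ rows are meant.

**Theorem 4.1.** $K$ is a Chebyshev matrix. For fixed $c$, every $Y$ equals $K(w,c)$ for some control $w$, whose duration can be bounded uniformly on compact sets of $Y$.

**Proof.** By the Jacobi–Trudi identity (Macdonald, 1995, I.3), the minor in rows $0,\dots,j-1$ and finite columns $t_1<\dots<t_j$ equals

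$$\kappa_0^j\,s_\mu(\alpha_1^{-1},\dots,\alpha_m^{-1}),\qquad \mu_l=t_{j+1-l}-(j-l).$$

This Schur polynomial is positive because $\mu$ has at most $m$ parts. If the last column is $g_\infty$, subtract from each row except the last the following row. This removes the factor $(1-\xi)^{-1}$ from (10) and leaves a minor of the same kind, of order $j-1$, in $m-1$ variables.

The set of all $K(w,0)$ is convex and symmetric. If it is not $\mathbb R^m$, some vector $\ell\ne0$ satisfies $\sum_t|\ell\cdot g_t|<\infty$. But $\ell\cdot g_t$ is an exponential polynomial in $t$ with bases $\alpha_i^{-1}\ge1$, so it must vanish identically. This contradicts the independence of $g_0,\dots,g_{m-1}$. The uniform bound follows by enclosing the compact set in a simplex and taking convex combinations of controls. □

### 4.2. Plans of least duration

Let $G$ be any Chebyshev matrix. A plan $p$ *fits $Y$ to order $j$* if $(Gp)_i=y_i$ for $0\le i<j$.

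**Theorem 4.2.** Let $1\le j\le m$.

1) If some plan fits $Y$ to order $j$, then exactly one such plan has rank at most $j-1$. It is the unique one of least duration.

2) Fix $c$. If some plan with end value $c$ fits $Y$ to order $j$, then exactly one such plan has rank at most $j$. It is the unique one of least duration.

**Proof.** Let $n=j-1$ in case 1) and $n=j$ in case 2). The inequality $\tau(w)\le\tau_0$ means that $|w(t)|\le\max\{\tau_0-t,0\}$ for all $t$, and $y_0$ determines $c$ from $w$. So a plan $p$ of least duration exists by compactness.

Suppose that its rank exceeds $n$. Then a pattern $\zeta$ alternates on some indices $t_0<\dots<t_n=T$. Apply Lemma 2.5(3) to these indices, together with $\infty$ in case 1), and normalize $z$ so that $\operatorname{sign}z(t_l)=\zeta(t_l)$. For small $\delta>0$, $p-\delta z$ is a fitting plan of smaller duration, which is impossible.

Conversely, let $p$ have rank at most $n$, and let $p'$ be a competitor of no greater duration. Lemma 2.8(1) gives $b(p-p')\le j$ in both cases. Thus $p=p'$ by Lemma 2.5(1). □

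Case 2), with $G=K$ and $j=m$, shows that the synthesis function $f$ is well defined.

**Theorem 4.3.** Let $0\le n\le m$. Let $p=(w,c)$ and $p'=(w',c')$ be different plans of rank at most $n$ such that the first $n$ entries of $Gp$ and $Gp'$ agree. Then $c\ne c'$, and the following hold.

1) If $n<m$, then $(Gp-Gp')_n$ has the sign of $c-c'$. If $n=m$ and $G=K$, then $(Kp-Kp')_m$ is zero or has the sign of $c-c'$.

2) If $n\ge1$ and $\tau(w')\le\tau(w)$, then $w\neq0$ and $\operatorname{sign}(c-c')=-\varepsilon(w)$.

**Proof.** By symmetry assume $\tau(w')\le\tau(w)$. Then $b(w-w')\le\nu(w)\le n$, while $b(p-p')\ge n+1$. Hence all these inequalities are equalities, and $c-c'$ forms a block of its own. Lemma 2.8(1) gives 2), and Lemma 2.5(2) gives 1) for $n<m$.

For $n=m$ and $G=K$, equation (8) gives $(Kp-Kp')_m=(-1)^m(w-w')(0)$. The entry $(w-w')(0)$ is zero or belongs to the first of $m+1$ blocks, whose sign is $(-1)^m\operatorname{sign}(c-c')$. □

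### 4.3. Stopping coordinates

**Definition 4.4.** For $1\le j\le m$, let $p_j^G(Y)=(w_j,\sigma_j^G(Y))$ be the plan in Theorem 4.2(1). When $G=K$ we omit the superscript and call $\sigma=(\sigma_1,\dots,\sigma_m)$ the *stopping coordinates*. For a target $v$ we also put $\sigma_{m+1}\triangleq v$, and let $p_{m+1}=(w_{m+1},v)$ be the plan in Theorem 4.2(2) with $G=K$, $j=m$ and $c=v$.

The feedback (2) is thus $u=(-1)^mr\,w_{m+1}(0)$. Since $p_{j+1}$ competes with $p_j$, we have $\tau(w_j)\le\tau(w_{j+1})$. Theorem 4.3(2) therefore gives

$$p_{j+1}=p_j\qquad\text{or}\qquad\operatorname{sign}(\sigma_{j+1}-\sigma_j)=-\varepsilon(w_{j+1}).\tag{12}$$

For $j<m$ this holds for every $G$ for which the plans exist.

**Theorem 4.5.** The map $x\mapsto\sigma(x)$ is a homeomorphism of $\mathbb R^m$. The coordinate $\sigma_j$ depends only on $x_1,\dots,x_j$ and increases strictly with $x_j$. Moreover $\sigma_1=x_1$, and $\sigma(c,0,\dots,0)=(c,\dots,c)$.

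**Proof.** The dependence and the last two statements follow from the definition. Strict monotonicity is Theorem 4.3(1) with $n=j-1$.

For $j\ge2$, fix $y_0,\dots,y_{j-2}$ and $c$. Theorem 4.2(2) gives a plan $p$ of rank at most $j-1$ with end value $c$ that fits to order $j-1$. Taking $y_{j-1}=(Kp)_{j-1}$ gives $\sigma_j=c$. So $\sigma$ is bijective.

Durations are locally bounded by Theorem 4.1. Lemma 2.8(3) and uniqueness then give continuity, and the inverse is continuous by invariance of domain. □

**Theorem 4.6.** Let $V(u)$ be the value of $\sigma_m$ after one step of the design model from $x$ with control $u$. Then $V$ is strictly increasing and takes the value $\sigma_m(x)$ on $[-r,r]$. The feedback (2) is the $u\in[-r,r]$ for which $V(u)$ is nearest to $v$.

**Proof.** Monotonicity follows from Theorem 4.5. The first control of $p_m$ gives $V=\sigma_m(x)$, because $Ep_m$ has rank at most $m-1$.

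Place $(-1)^mu/r$ in front of the plan $p_m$ of the next state. The result has rank at most $m$, fits $Y$ to order $m$ and has end value $V(u)$. Hence the feedback equals $u$ when $v=V(u)$. It is nondecreasing in $v$ by Theorem 4.3(1), so it saturates outside $[V(-r),V(r)]$. □

For the double integrator this is the rule that defines $fsun()$.

## 5. Cascade form of the closed loop

### 5.1. The case $n_0=1$

**Theorem 5.1.** Let $n_0=1$, and let $x^+$ be the successor of $x$ under (1) and (2) with target $v$. There are $\theta_j\in[0,1]$, depending on $x$ and $v$, such that

$$\sigma_j(x^+)=(1-\theta_j)\,\sigma_j(x)+\theta_j\,\sigma_{j+1}(x),\qquad1\le j\le m,\qquad\sigma_{m+1}=v.\tag{13}$$

For $j<m$ this holds under any admissible control.

**Proof.** Here $Y^+=(y_1,\dots,y_m)$. The plan $Ep_{j+1}$ fits $Y^+$ to order $j$, and $Ep_j$ fits it to order $j-1$. Let $q=p_j(Y^+)$, with end value $\sigma_j^+$.

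If $p_{j+1}=p_j$, then $q=Ep_j$ by uniqueness, and $\sigma_j^+=\sigma_j$. Otherwise we may assume by symmetry that $\sigma_{j+1}>\sigma_j$. By (12) and Theorem 4.3(1),

$$\varepsilon(w_{j+1})=-1,\qquad y_j\ge(Kp_j)_j.\tag{14}$$

Compare $q$ with $Ep_j$, using Theorem 4.3(1) with $n=j-1$. At index $j-1$ their outputs are $y_j$ and $(Kp_j)_j$. Therefore $\sigma_j^+\ge\sigma_j$.

Next compare $Ep_{j+1}$ with $q$, using Theorem 4.3(2) with $n=j$. The duration of $q$ is not greater, by minimality. So the two plans coincide, or $\sigma_{j+1}-\sigma_j^+$ has sign $-\varepsilon(Ew_{j+1})=1$. Therefore $\sigma_j^+\le\sigma_{j+1}$.

The applied control enters only through $y_m$, which is used only for $j=m$. □

### 5.2. The filter factor

For $n_0>1$ the step (9) averages neighbouring controls, so it does not preserve bang-bang plans. We move the averaging into the matrix and then remove it one index at a time.

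Fix an index $l\ge0$. Let $(D_lz)(l)=z(l+1)-z(l)$, with all other entries of $D_lz$ equal to zero. Since $D_l^2=-D_l$,

$$e^{sD_l}=I+(1-e^{-s})D_l.\tag{15}$$

For $s\ge0$ this is an averaging of the kind in Lemma 2.6. It maps plans to plans and does not increase the last nonzero index of a control.

**Theorem 5.2.** Let $G$ be a Chebyshev matrix, $G(s)=Ge^{sD_l}$ and $s_0>0$. Suppose that $Y=G(s_0)p$ for some plan $p$. Then

$$\sigma^{G}(Y)=W\,\sigma^{G(s_0)}(Y)\tag{16}$$

for some TN stochastic matrix $W$.

**Proof.** Write $D=D_l$. For $0\le s\le s_0$ we have $Y=G(s)e^{(s_0-s)D}p$. So the plans $p_j(s)=(w_j(s),\sigma_j(s))$ of $Y$ with respect to $G(s)$ exist, and their controls are supported in one finite interval. By Lemma 2.8(3) and uniqueness, they are continuous semialgebraic functions of $e^{-s}$.

A semialgebraic function of one variable is piecewise $C^1$ and piecewise of constant sign (Bochnak, Coste, & Roy, 1998). Remove finitely many points from $[0,s_0]$ so that the following hold on each remaining interval: every $p_j$ is $C^1$, every control entry stays in one of the sets (6), and every $\sigma_j-\sigma_{j-1}$ has constant sign or vanishes identically.

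On such an interval, differentiate the fitting equations with respect to $s$. The first $j$ entries of $G(s)z$ vanish, where

$$z=\dot p_j+Dp_j,\qquad z(\infty)=\dot\sigma_j.\tag{17}$$

Suppose that $\dot\sigma_j\ne0$ at some point. By Lemma 2.5(1), the restriction $z^\circ$ of $z$ to the finite indices has at least $j$ blocks. In particular $w_j\neq0$, so $j\ge2$. Let $T$ be the last nonzero index of $w_j$. Then $z^\circ$ vanishes after $T$.

At a saturated index $t<T$ we have $\dot w_j(t)=0$ and $w_j(t)(Dw_j)(t)\le0$. Hence some pattern $\zeta$ of $w_j$ satisfies $\zeta(t)z(t)\le0$ for all $t<T$. It follows that $b(z^\circ)\le\nu(w_j)+1$, and that equality requires $\operatorname{sign}z(T)=\varepsilon(w_j)$.

Since $\nu(w_j)\le j-1$, equality holds and $\nu(w_j)=j-1$. The entry $z(\infty)$ must supply one more block, so $\operatorname{sign}\dot\sigma_j=-\varepsilon(w_j)$. Also $p_j\ne p_{j-1}$, because their ranks differ. By (12), $\dot\sigma_j$ has the sign of $\sigma_j-\sigma_{j-1}$.

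We have shown that on each interval

$$\dot\sigma_1=0,\qquad\dot\sigma_j=\gamma_j(s)\,(\sigma_j-\sigma_{j-1})\quad(2\le j\le m),\tag{18}$$

with continuous $\gamma_j\ge0$. On a compact subinterval, the transition matrix of (18) in the direction of decreasing $s$ is a limit of products of Euler steps. These steps are lower bidiagonal stochastic matrices, so the transition matrix is TN stochastic.

The set of such matrices is compact, and $\sigma(s)$ is continuous. We may therefore pass to the end points of each interval along a subsequence. Multiplying the finitely many resulting matrices proves (16). □

**Theorem 5.3.** For every $n_0\ge1$, every state $x$ and every target $v$, there is an $m\times(m+1)$ TN stochastic matrix $W$ such that

$$\sigma(x^+)=W\,\big(\sigma_1(x),\dots,\sigma_m(x),v\big)^T.\tag{19}$$

**Proof.** The case $n_0=1$ is Theorem 5.1, so let $\lambda<1$. Let $M_l$ be the averaging of Lemma 2.6 with $\mu_t=\lambda$ for $t\ge l$ and $\mu_t=0$ for $t<l$. Put $G_l=KM_l$. Then

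$$(G_0p)_i=(1-\lambda)(Kp)_i+\lambda(Kp)_{i+1},$$

so (9) gives $Y^+=G_0p_{m+1}$. Put $q_j=p_j^{G_0}(Y^+)$, with end value $\rho_j$.

We first show that $\rho_j$ lies between $\sigma_j$ and $\sigma_{j+1}$. With respect to $G_0$, the plan $p_{j+1}$ fits $Y^+$ to order $j$, the plan $p_j$ fits it to order $j-1$, and

$$y_{j-1}^+-(G_0p_j)_{j-1}=\lambda\,[\,y_j-(Kp_j)_j\,].\tag{20}$$

If $p_{j+1}=p_j$, uniqueness gives $\rho_j=\sigma_j$. Otherwise assume $\sigma_{j+1}>\sigma_j$, so that (14) holds. Theorem 4.3(1) for $G_0$, applied to $q_j$ and $p_j$, gives $\rho_j\ge\sigma_j$. Theorem 4.3(2) for $G_0$, applied to $p_{j+1}$ and $q_j$, gives $\rho_j\le\sigma_{j+1}$. Thus $\rho$ is a bidiagonal stochastic image of $(\sigma(x),v)$.

Now $G_l=G_{l+1}e^{s_0D_l}$, where $e^{-s_0}=1-\lambda$. Theorem 5.2 applies successively for $l=0,1,\dots$ and shows that each $\sigma^{G_l}(Y^+)$ is a TN stochastic image of $\rho$.

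Choose $l$ beyond the supports of the controls of all the plans $p_j^K(Y^+)$. The operator $M_l$ fixes these plans. By uniqueness, $\sigma^{G_l}(Y^+)=\sigma(x^+)$. □

## 6. Noise suppression and signal extraction

### 6.1. Variation diminishing property

**Theorem 6.1.** Assume (3). For every initial state, every given signal and every $N$, there is a TN stochastic matrix $W$, depending on the initial state and the signal, such that the loop (1), (2) satisfies

$$\big(x_1(0),\dots,x_1(N)\big)^T=W\,\big(\sigma_1(x(0)),\dots,\sigma_m(x(0)),v(0),\dots,v(N-1)\big)^T.\tag{21}$$

**Proof.** Consider the list

$$Z_k=\big(x_1(0),\dots,x_1(k-1),\ \sigma(x(k)),\ v(k),\dots,v(N-1)\big).$$

To obtain $Z_{k+1}$, duplicate the entry $\sigma_1(x(k))=x_1(k)$, and apply (19) to the adjacent entries $(\sigma(x(k)),v(k))$. Both operations are TN stochastic. Finally delete the last $m-1$ entries of $Z_N$. □

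**Theorem 6.2.** Assume (3), and let $x(0)=(c_0,0,\dots,0)$. For any given signal put $X=(x_1(0),\dots,x_1(N))$ and $Z=(c_0,v(0),\dots,v(N-1))$. Then $X$ is a TN stochastic image of $Z$, and:

1) $\min Z\le x_1(k)\le\max Z$ for $0\le k\le N$;

2) $S(X-c)\le S(Z-c)$ for every level $c$;

3) $h\sum_{k<N}|x_2(k)|=\operatorname{Var}X\le\operatorname{Var}Z$;

4) if $Z$ is nondecreasing, or nonincreasing, so is $X$.

**Proof.** The first $m$ entries on the right of (21) are copies of $c_0$. Hence 1)–3) follow from Lemma 2.3. If $Z$ is monotone, $X$ crosses every level at most once, so $X$ is monotone. Its direction is fixed by 1) and $x_1(0)=c_0$. □

None of these bounds depends on $m$, $r$, $h$ or $n_0$. They also hold for any series connection of such loops started from a common rest value. A transition process generator and a time optimal controller with exact state feedback may thus be tuned independently without causing overshoot.

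### 6.2. Settling time under noise

Let $N_c(x)$ be the least number of steps in which (1) can be brought from $x$ to $(c,0,\dots,0)$.

**Theorem 6.3.** Let $n_0=1$, and let $x(0)$ be arbitrary. If $k\ge N_c(x(0))$ and $v(0),\dots,v(k-1)\ge c$, then $x_1(k)\ge c$. The same holds with both inequalities to $c$ reversed.

In particular, any signal with values in $[v_-,v_+]$ confines $x_1$ to $[v_-,v_+]$ from step $\max\{N_{v_-}(x(0)),N_{v_+}(x(0))\}$ onward.

**Proof.** Let $\pi_j(k)$ be the plan of Theorem 4.2(2) with end value $c$ that fits $Y(k)$ to order $j$. Its duration $\tau_j(k)$ is nondecreasing in $j$, and $N_c(x(0))=\lceil\tau_m(0)\rceil$.

Let $J(k)$ be the largest $j\le m$ with $\sigma_j(x(k))<c$, and let $J(k)=0$ if there is none. By (13), $J(k+1)\le J(k)$ when $v(k)\ge c$. We claim that, if also $j=J(k+1)\ge1$, then

$$\tau_j(k+1)\le\max\{\tau_{J(k)}(k)-1,\ 0\}.\tag{22}$$

If $j<J(k)$, the plan $E\pi_{J(k)}(k)$ fits $Y(k+1)$ to order $j$, which proves (22).

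Let $j=J(k)$, and write $y_i$ for the outputs counted from time $k$. Since $\sigma_{j+1}\ge c$ at time $k$, Theorem 4.3(1) applied to $p_{j+1}$ and $\pi_j(k)$ gives

$$y_j\ge(K\pi_j(k))_j.\tag{23}$$

Since $c>\sigma_j(x(k+1))$, Theorem 4.3(2) applied to $\pi_j(k+1)$ and $p_j(Y(k+1))$ shows that $\pi_j(k+1)$ has last sign $-1$.

Suppose that (22) fails, and put $z=\pi_j(k+1)-E\pi_j(k)$. Then $z\ne0$ and $z(\infty)=0$, and $b(z)\le j$ by Lemma 2.8(1). The first $j-1$ entries of $Kz$ vanish. So $b(z)=j$, the last block is negative, and $(Kz)_{j-1}<0$ by Lemma 2.5. This contradicts (23).

Finally, if $J(k)\ge1$, then $\tau_{J(k)}(k)>0$, since otherwise $\sigma_{J(k)}(x(k))=c$. Iterating (22) gives $k<\tau_m(0)$. Thus $J(k)=0$ for $k\ge N_c(x(0))$. The reversed statement follows by symmetry. □

The time cannot be shortened in general. If $v\equiv c$ and $N_c\geq1$, then (11) gives $x_1(N_c-1)\ne c$.

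### 6.3. Finite memory

**Theorem 6.4.** Consider the integrator chain with $n_0=1$, started at rest at $c_0$. Put $v(k)=c_0$ for $k<0$, and suppose that all $v(k)$ lie in $[v_-,v_+]$. In the original units, let

$$N_0=\left\lfloor m+\frac{2m^2}{h}\left(\frac{v_+-v_-}{r}\right)^{1/m}\right\rfloor.\tag{24}$$

Then, for every $k$,

$$\min_{k-N_0\le l<k}v(l)\ \le\ x_1(k)\ \le\max_{k-N_0\le l<k}v(l).\tag{25}$$

**Proof.** By Theorem 6.3 it suffices to show that $N_c(x)\le N_0$ for every visited state $x$ and every $c\in[v_-,v_+]$. Hold the given signal at $c$ once $x$ is reached. By uniqueness the loop follows the optimal control $w$, which has rank at most $m$. By Theorem 6.2 its output stays in $[v_-,v_+]$.

Choose a pattern of $w$ from right to left, making each free entry opposite to its right neighbour. Each unsaturated entry before $T$ gives a sign change, and so does each adjacent pair of opposite saturated entries. Thus, up to $T$, the control has at most $m$ unsaturated entries and at most $m$ maximal runs of equal saturated entries.

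Use the units of Section 4.1. On a run of length $L$, the output agrees at $L+m$ consecutive points with a polynomial of degree $m$ and leading coefficient $\pm1/m!$. Its $m$th difference with step $q=\lceil L/m\rceil$ uses only these points. This gives $q^m\le2^{m-1}(v_+-v_-)$, so $L\le2m(v_+-v_-)^{1/m}$. Adding the lengths proves the bound. □

Suppose that $v(k)$ is within $\delta$ of $v_0(kh)$, where $v_0$ has modulus of continuity $\omega$. For $k\ge N_0$, (25) gives

$$|x_1(k)-v_0(kh)|\le\delta+\omega(N_0h).\tag{26}$$

This error bound holds at every order and every finite $r$, and the noise enters with coefficient one.

## 7. Continuous system

Consider $\dot x_i=x_{i+1}$, with $x_{m+1}=u$ and $|u|\le r$. We use the following classical facts (Feldbaum, 1953; Lee & Markus, 1967). Exactly one control with values $\pm r$ and at most $m-1$ intervals brings $(x_2,\dots,x_m)$ to zero, and it is time optimal. The resulting final value $\Sigma(x)$ of $x_1$ is continuous in $x$. Away from the switching surface, the time optimal feedback to the target $v$ is

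$$u=-r\operatorname{sign}\big(\Sigma(x)-v\big).\tag{27}$$

By a *solution* we mean any trajectory with measurable $|u|\le r$ that satisfies (27) for almost every $t$ with $\Sigma(x(t))\ne v(t)$. This includes all Filippov solutions. For functions, $S$ and $\operatorname{Var}$ denote suprema over finite increasing sets of times.

**Theorem 7.1.** Let $v$ be bounded and measurable, with $v(t)=c_0$ and $x(t)=(c_0,0,\dots,0)$ for $t\le0$. For every solution, and on every interval $(-\infty,t^*]$,

$$\inf v\le x_1\le\sup v,\qquad S(x_1-c)\le S(v-c)\quad(c\in\mathbb R),\qquad\int|x_2|\,dt\le\operatorname{Var}v.\tag{28}$$

**Proof.** The samples $x_1(kh)$ are the output of a trajectory $x^h(k)$ of the discrete chain. Its control at step $k$ is a weighted average of $u$ over $[kh,(k+m)h]$, so it is admissible. Let $\sigma_j^h(k)$ be its stopping coordinates, with $n_0=1$.

We first show that

$$\sigma_m^h(k)\to\Sigma(x(t))\qquad\text{as }h\to0,\ kh\to t.\tag{29}$$

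The set of states that can be brought to the origin within a fixed time is convex. Its support function is a Riemann sum that converges uniformly on the unit sphere to that of the continuous system. Since $x^h(k)\to x(t)$, the plans $p_m$ therefore last a bounded time.

Their controls have patterns with at most $m-1$ blocks, and at most $m-1$ unsaturated entries. Along a subsequence they converge in $L^1$ to a bang-bang control with at most $m-1$ intervals that stops the system from $x(t)$. Uniqueness gives (29), and the convergence is uniform on $(-\infty,t^*]$.

If $u=r$ on an interval, then $\sigma_m^h$ is nondecreasing at the steps whose averaging window lies in that interval, by Theorem 4.6. Hence $\Sigma(x(t))$ is nondecreasing there. Likewise it is nonincreasing on an interval where $u=-r$. Consequently, for $t<t'$,

$$\Sigma(x(t))<B<\Sigma(x(t'))\ \Longrightarrow\ v(t'')>B\ \text{ for some }t''\in(t,t').\tag{30}$$

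Indeed, otherwise $u=-r$ almost everywhere on the last interval on which $\Sigma(x)$ rises from $B$ to $\Sigma(x(t'))$. Similarly, (13) gives, for $j<m$ and $k<k'$,

$$\sigma_j^h(k)<\sigma_j^h(k')\ \Longrightarrow\ \sigma_{j+1}^h(k'')\ge\sigma_j^h(k')\ \text{ for some }k\le k''<k'.\tag{31}$$

Both implications also hold for decreases.

Call $t_0<\dots<t_n\le t^*$ a *zigzag* of a function if $t_0$ lies in the initial rest period and the successive increments alternate strictly in sign. Take a zigzag of $x_1$ and a small $\delta>0$. For small $h$, nearby samples give a zigzag of $\sigma_1^h$ with values within $\delta$.

Apply (31) to each increment, moving the initial time further into the rest period. After $m-1$ such passages we have a zigzag of $\sigma_m^h$ with the same initial value, peaks no lower and valleys no higher. Then (29) and (30) give a zigzag of $v$ with initial value $c_0$, whose peaks and valleys are at least as extreme as those of $x_1$ up to $3\delta$.

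The extreme values, level crossings and variation of $x_1$ are all determined by its zigzags. Letting $\delta\to0$ proves (28). □

## 8. Examples and analysis

**Example 8.1.** Take the triple integrator with $h=r=n_0=1$, $x(0)=(-2,0,0)$ and $v\equiv0$. The control $u=(1,-1,-1,1)$ reaches the origin and has rank three, so it is the control generated by $f$. The successive stopping coordinates are

$$(-2,-2,-2),\quad(-2,-2,0),\quad(-2,-1,0),\quad(-1,0,0),\quad(0,0,0),$$

in agreement with (13).

From the same state, formulas (196) and (197) of (Xiao, 2018) give $u=\tfrac13,-\tfrac13,-\tfrac19,0,1,-1$ in the first six steps. The outputs $x_1(0),\dots,x_1(8)$ are

$$-2,\ -2,\ -2,\ -\tfrac53,\ -\tfrac43,\ -\tfrac{10}9,\ -1,\ 0,\ \tfrac89.$$

Thus $fxiao()$ is not time optimal here, and it overshoots the step by at least $44\%$.

**Example 8.2.** The restriction $n_0\ge1$ is necessary. For the integrator chain at rest at zero and a sufficiently small step $v>0$, the feedback gives $u(0)=v/(n_0h)^m$. Hence $x_1(m)=v/n_0^m$, which exceeds $v$ when $n_0<1$.

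## 9. Conclusion

Under (3), the exact time optimal loop of every order retains the shape-preserving properties of a series of first-order lags, although its control saturates and its target moves arbitrarily. For $n_0=1$ it is such a series in the stopping coordinates, and for $n_0>1$ its evolution remains totally nonnegative. From rest, it cannot overshoot, add level crossings or increase total variation. For $n_0=1$ it also settles under noise within the minimum transfer time and, for the integrator chain, has finite memory. The range, crossing and variation bounds carry over to the continuous bang-bang chain.

These results concern the extracted signal and the $L^1$ size of its first derivative. They do not establish pointwise convergence of the derivative estimates, and they do not cover state constraints or disturbance observers.
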